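# A SHORT PROOF OF THE SAMPLE COMPLEXITY OF PRUNING MODEL SELECTION VIA LASSO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the guarantee for `L1Sel`, an algorithm that chooses among $M$ pruned networks by refitting their last layers with the Lasso and discarding poor candidates. The paper that introduced it derives an explicit sample size of order $\epsilon^{-2}\log(dM)$ through ten lemmas. We give a proof that uses one union bound and one deterministic lemma, and quotes only Hoeffding's inequality. The theorem is false exactly as printed, so we make two corrections to its hypotheses. The radius $R$ must bound an $L_1$-norm, and either the noise parameter or the first epoch must be large enough. Counterexamples show that neither correction can be dropped. With them, we obtain the original conclusion for the same algorithm, the same tuning formulas and the same numerical constants. Every instance of the original assumptions is covered once two input constants are enlarged.

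## 1 INTRODUCTION

A pruned network with frozen hidden layers is a feature map followed by a linear predictor. Choosing among such networks therefore means choosing a feature map and fitting its coefficients. *Sample-Efficient Pruning Model Selection via Lasso* (Anonymous, n.d.), which we call the source paper, proposes `L1Sel` for this task. Its main result, Theorem 1, asserts that a sample size logarithmic in the number of candidates brings the selected predictor within $\epsilon$ of the best risk in the pool.

The proof there builds a confidence interval for every minimum risk and then splits the selection error into several maxima over the pool. Its delicate point is that compatibility is assumed for the population Gram matrix, while the Lasso sees only the empirical one. This suggests a question: *how little must be known about each Lasso fit to justify both elimination and selection?*

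One estimate suffices, namely a bound on the $L_1$-error over the active set. It controls both the training loss and the population risk, and it follows from a single chain of inequalities. Elimination and selection then each take one comparison with the best model.

The paper contributes the following.

- We prove the guarantee, with its original constants and corrected hypotheses, from two short lemmas (Theorem 1). We use no lemma of the source paper and quote no Lasso oracle inequality.
- We show that the printed statement is false and that each correction is needed (Proposition 1). Under the printed assumptions alone, we recover the rate $\epsilon^{-2}\log(dM)$ by enlarging two constants given to the algorithm (Corollary 1).

## 2 PRELIMINARIES

### 2.1 NOTATIONS

We write $[M]=\{1,\dots,M\}$. The vector $\mathbf v_S$ agrees with $\mathbf v$ on $S$ and vanishes elsewhere. The largest absolute entry of a matrix $\mathbf V$ is $\|\mathbf V\|_{\max}$, so that $|\mathbf v^\top\mathbf V\mathbf v|\le\|\mathbf V\|_{\max}\|\mathbf v\|_1^2$. The symbol $\mathbb E_n$ denotes the average over the first $n$ observations.

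### 2.2 PROBLEM SETUP

**Candidate models.** We observe $N$ independent copies of a pair $(\mathbf x,y)\in\mathcal X\times\mathbb R$. Model $m\in[M]$ is a fixed feature map $\phi_m:\mathcal X\to\mathbb R^{d_m}$, and $d:=\max_m d_m$. Its risk and empirical risk are
$$\mu(m,\theta):=\mathbb E\,(y-\phi_m^\top\theta)^2,\qquad \hat\mu_n(m,\theta):=\mathbb E_n(y-\phi_m^\top\theta)^2 .$$
Fix a minimizer $\theta_m^*$ of $\mu(m,\cdot)$, with support $S_m$ of size $s_m$. Put $\xi_m:=y-\phi_m^\top\theta_m^*$ and $\Sigma_m:=\mathbb E[\phi_m\phi_m^\top]$. First-order optimality gives $\mathbb E[\xi_m\phi_m]=0$. No model is assumed to be well specified.

**Inter-model excess risk.** Let $m^*$ minimize $\mu(m,\theta_m^*)$. Following the source paper, we measure a predictor by
$$\mathcal E(m,\theta):=\mu(m,\theta)-\mu(m^*,\theta_{m^*}^*)\ge0 .$$

## 3 MAIN RESULTS

### 3.1 ALGORITHM

`L1Sel` takes epoch lengths $n_1<\dots<n_H=N$, penalties $\lambda_n$ and radii $\alpha_n$. It starts from the pool $\mathcal M_1=[M]$ and uses the Lasso fits (Tibshirani, 1996)
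$$\theta_m^n\in\arg\min_\theta\ \hat\mu_n(m,\theta)+\lambda_n\|\theta\|_1 .$$
All ties may be broken arbitrarily.

**Elimination Step.** For $h=1,\dots,H-1$ and $n=n_h$, form $\mathcal M_{h+1}$ by deleting from $\mathcal M_h$ every $m$ such that
$$\hat\mu_n(m,\theta_m^n)>\min_{m'\in\mathcal M_h}\hat\mu_n(m',\theta_{m'}^n)+2\alpha_n .$$

**Selection Step.** Return the model $m^N\in\mathcal M_H$ that minimizes $\hat\mu_N(m,\theta_m^N)+\lambda_N\|\theta_m^N\|_1$, together with its fit $\theta_{m^N}^N$.

### 3.2 SAMPLE COMPLEXITY

Fix $\epsilon>0$ and $\delta\in(0,1)$. The constants $\phi_{\max},y_{\max},R,\sigma$ and $\psi^2(S_m)$ below are positive.

**Assumption 1** (Boundedness). *We have $|y|\le y_{\max}$ and, for every $m$, $\|\phi_m(\mathbf x)\|_\infty\le\phi_{\max}$ and $\|\theta_m^*\|_1\le R$.*

**Assumption 2** (Sub-Gaussian). *For every $m$ and $t\in\mathbb R$, $\mathbb E e^{t\xi_m}\le e^{t^2\sigma^2/2}$.*

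**Assumption 3** (Compatibility). *For every $m$, $\psi^2(S_m)\|\mathbf v_{S_m}\|_1^2\le s_m\mathbf v^\top\Sigma_m\mathbf v$ whenever $\|\mathbf v_{S_m^c}\|_1\le3\|\mathbf v_{S_m}\|_1$.*

Set $\kappa:=\max_m s_m/\psi^2(S_m)$ and $L:=\log(4dMH/\delta)$. The constants of the source paper are
$$A=64\phi_{\max}^2\sigma^2L,\quad B=\tfrac12(y_{\max}+\phi_{\max}R)^4\log(4MH/\delta),\quad C=40\kappa,\quad D=R^2 .$$

**Assumption 4** (Calibration). *Either $\sigma\ge\phi_{\max}R$ or $n_1\ge C^2\phi_{\max}^4L$.*

**Discussion of Assumptions.** There are exactly two changes from the source paper. First, its Assumption 1 reads $\|\theta_m^*\|_2\le R$. The proofs of its Lemmas 3 and 4 use the $L_1$-bound, which is the version we adopt.

Second, Assumption 4 is new. The two sides of the source paper's identity (31) differ by a sign. As a result, its argument bounds the empirical quadratic form by the population one where the reverse bound is required. Assumption 4 lets us close this gap.

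The first alternative in Assumption 4 places no restriction on the distribution, since Assumption 2 remains true when $\sigma$ is increased. It holds, for instance, for the value $\sigma=y_{\max}+\phi_{\max}R$ that boundedness provides for a centered residual. The second alternative allows any $\sigma$. If $n_1$ is a fixed fraction of $N$, it follows from (1) below for all sufficiently small $\epsilon$.

**Theorem 1** (Sample Complexity of `L1Sel`). *Under Assumptions 1–4, run `L1Sel` with $\lambda_n=\sqrt{A/n}$, $\alpha_n=\sqrt{B/n}+AC/(5n)$ and*
$$N\ge\frac2{\epsilon^2}\left(AC\epsilon+2AD+2B+4\sqrt{ABD}\right).\tag{1}$$
*Then*
$$\mathbb P\left(|\mu(m^N,\theta_{m^N}^N)-\mu(m^*,\theta_{m^*}^*)|\le\epsilon\right)\ge1-\delta .$$

**Corollary 1.** *Suppose only the source paper's assumptions hold, that is, Assumptions 1–3 with $\|\theta_m^*\|_2\le R$ in place of the $L_1$-bound. Let $s:=\max\{1,s_1,\dots,s_M\}$. Then Theorem 1 holds for every epoch schedule, once $R$ and $\sigma$ are replaced in $A,B,D$ by $R\sqrt s$ and $\max\{\sigma,\phi_{\max}R\sqrt s\}$.*

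*Proof.* Since $\|\theta_m^*\|_1\le\sqrt{s}\,\|\theta_m^*\|_2$, the new constants satisfy Assumptions 1–4. $\square$

**Proposition 1** (Both corrections are needed). *With $\delta=1/2$, there are instances of each of the following kinds in which (1) holds and the conclusion of Theorem 1 fails.*

- *(a) Assumptions 1–4 hold, except that $R$ bounds only the norms $\|\theta_m^*\|_2$.*
- *(b) Assumptions 1–3 hold, $M=H=1$, $\sigma=\phi_{\max}R/1000$ and $n_1\ge C^2\phi_{\max}^4L/160^2$.*
- *(c) Assumptions 1–3 hold, and $N$ is arbitrarily large while the distribution, $n_1$ and $\epsilon$ stay fixed.*

**Discussion of Theorem 1.** The sample size, tuning formulas and conclusion coincide with those of the source paper. With the problem constants fixed, $O(\epsilon^{-2}\log(dMH/\delta))$ observations suffice for $\epsilon\le1$.

Each instance in Proposition 1 satisfies the printed assumptions, so each refutes the printed theorem. Part (b) shows that neither inequality in Assumption 4 can be relaxed by an arbitrary constant factor. Part (c) shows that no condition on $N$ alone can replace that assumption. We do not claim that its dependence on $C$ is optimal.

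Theorem 1 is proved in Appendix B. Proposition 1 is proved in Appendix C and is not used elsewhere.

## 4 CONCLUSION

The regression guarantee for `L1Sel` reduces to a bound on the Lasso error over the active set. That bound keeps the best model in the pool and controls the risk of the model returned. The printed theorem needs two corrections to its hypotheses, after which all of its formulas stand. We have not treated the classification result in the source paper's appendix.

## REFERENCES

A. Agarwal, P. L. Bartlett, and J. C. Duchi. Oracle inequalities for computationally adaptive model selection. arXiv:1208.0129, 2012.

Anonymous. Sample-efficient pruning model selection via Lasso. Manuscript, n.d.

P. J. Bickel, Y. Ritov, and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, 37:1705–1732, 2009.

P. Bühlmann and S. van de Geer. *Statistics for High-Dimensional Data*. Springer, 2011.

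F. Bunea, A. Tsybakov, and M. Wegkamp. Sparsity oracle inequalities for the Lasso. *Electron. J. Statist.*, 1:169–194, 2007.

S. Chatterjee. Assumptionless consistency of the Lasso. arXiv:1303.5817, 2013.

E. Greenshtein and Y. Ritov. Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli*, 10:971–988, 2004.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

P.-L. Loh and M. J. Wainwright. High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Ann. Statist.*, 40:1637–1664, 2012.

O. Maron and A. W. Moore. Hoeffding races: Accelerating model selection search for classification and function approximation. *NIPS*, 1993.

T. Sun and C.-H. Zhang. Scaled sparse linear regression. *Biometrika*, 99:879–898, 2012.

R. Tibshirani. Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. B*, 58:267–288, 1996.

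S. van de Geer and P. Bühlmann. On the conditions used to prove oracle results for the Lasso. *Electron. J. Statist.*, 3:1360–1392, 2009.

J. Zhao. Small-ball marginals do not control restricted eigenvalues by Euclidean Gaussian width. arXiv:2609.11795, 2026.

## A RELATED WORK

**Lasso with random design.** The tools behind our proof are classical. The basic inequality and the cone argument appear in Bunea et al. (2007), Bickel et al. (2009) and Bühlmann & van de Geer (2011). Entrywise control of the Gram matrix is used for prediction by Greenshtein & Ritov (2004) and Chatterjee (2013). Van de Geer & Bühlmann (2009, Section 10) use it to transfer compatibility between matrices, which leads to conditions like the second alternative of Assumption 4.

For the first alternative we absorb a quadratic error into the penalty by means of an $L_1$-radius, as Loh & Wainwright (2012) do. Their estimator is constrained to an $L_1$-ball, whereas here the basic inequality supplies the radius. Our Lemma 2 handles both alternatives in one chain of inequalities. Its bound on the training loss is of the kind used in noise estimation (Sun & Zhang, 2012).

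Two of our counterexamples use exponentially many independent coordinates, one of which happens to be constant on the sample. This is a familiar device; see Zhao (2026) for a recent use.

**Model selection.** Discarding candidates through confidence bounds goes back at least to the races of Maron & Moore (1993). Agarwal et al. (2012) use confidence bounds to select a model class under a computational budget. The algorithm, the target statement and the plan of first showing that $m^*$ survives all come from the source paper, whose argument is the only earlier one we know for this theorem. Our contribution is the shorter argument, the corrected hypotheses and the counterexamples.

## B SAMPLE COMPLEXITY OF `L1Sel` FOR THE REGRESSION TASK

### B.1 PRELIMINARY

We use Hoeffding's (1963) inequality: if $W$ takes values in an interval of length $w$, then each of the events $\pm(\mathbb E_nW-\mathbb EW)>z$ has probability at most $e^{-2nz^2/w^2}$, for $z>0$.

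Throughout, $n$ ranges over $n_1,\dots,n_H$. Put $\eta_n:=\sqrt{B/n}$ and $\tau_n:=2\phi_{\max}^2\sqrt{L/n}$. Then
$$\lambda_n=8\phi_{\max}\sigma\sqrt{L/n},\qquad \alpha_n=\eta_n+8\kappa\lambda_n^2 .$$
Multiplying (1) by $\epsilon^2/N$ shows that it is equivalent to
$$\epsilon^2\ge80\kappa\lambda_N^2\,\epsilon+4(\lambda_NR+\eta_N)^2 .\tag{2}$$
The two alternatives of Assumption 4 give, respectively,
$$4R\tau_n\le\lambda_n\qquad\text{or}\qquad20\kappa\tau_n\le1 .\tag{3}$$

Let $\mathscr G$ be the event that the following hold for all $m$ and $n$:

- (G1) $\|\mathbb E_n[\xi_m\phi_m]\|_\infty\le\lambda_n/4$;
- (G2) $\|\mathbb E_n[\phi_m\phi_m^\top]-\Sigma_m\|_{\max}\le\tau_n$;
- (G3) $\mathcal E(m,\theta_m^*)\le\hat\mu_n(m,\theta_m^*)-\hat\mu_n(m^*,\theta_{m^*}^*)+2\eta_n$.

These conditions involve neither a fitted parameter nor the random pool.

**Lemma 1.** *$\mathbb P(\mathscr G)\ge1-\delta$.*

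**Lemma 2.** *On $\mathscr G$, for all $m$ and $n$,*
$$|\hat\mu_n(m,\theta_m^n)-\hat\mu_n(m,\theta_m^*)|\le8\kappa\lambda_n^2,\qquad \mu(m,\theta_m^n)-\mu(m,\theta_m^*)\le16\kappa\lambda_n^2 .$$

Sections B.2 and B.3 prove the lemmas, and Section B.4 deduces the theorem.

### B.2 PROOF OF LEMMA 1

For (G1), the variable $W=\xi_m[\phi_m]_j/\phi_{\max}$ is centered and satisfies $|W|\le|\xi_m|$. Since $e^z\le z+2\cosh z-1$, Assumption 2 gives
$$\mathbb Ee^{tW}\le2\,\mathbb E\cosh(t\xi_m)-1\le2e^{t^2\sigma^2/2}-1\le e^{t^2\sigma^2}.$$
Markov's inequality with $t=\pm\sigma^{-1}\sqrt{L/n}$ yields $\mathbb P(|\mathbb E_nW|>2\sigma\sqrt{L/n})\le2e^{-L}$.

For (G2), each product of two features lies in an interval of length $2\phi_{\max}^2$. A given entry therefore violates the bound with probability at most $2e^{-2L}$.

For (G3), the variable $\xi_m^2-\xi_{m^*}^2$ has mean $\mathcal E(m,\theta_m^*)$ and lies in an interval of length $2(y_{\max}+\phi_{\max}R)^2$. A given pair $(m,n)$ therefore violates the bound with probability at most $\delta/(4MH)$.

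Summing these probabilities,
$$\mathbb P(\mathscr G^c)\le MH\left(2de^{-L}+2d^2e^{-2L}+\frac\delta{4MH}\right)\le\frac\delta2+\frac\delta8+\frac\delta4<\delta .\qquad\square$$

### B.3 PROOF OF LEMMA 2

Fix $m$ and $n$, and drop the subscripts on $\theta,\phi,\xi,S,\lambda,\tau$. Write
$$\Delta=\theta^n-\theta^*,\quad a=\|\Delta_S\|_1,\quad t=\|\Delta\|_1,\quad Q=\Delta^\top\Sigma_m\Delta,\quad \hat Q=\Delta^\top\mathbb E_n[\phi\phi^\top]\Delta .$$
Expanding the squares gives $\mu(m,\theta^n)-\mu(m,\theta^*)=Q$ and
$$U:=\hat\mu_n(m,\theta^n)-\hat\mu_n(m,\theta^*)=\hat Q-2\,\mathbb E_n[\xi\phi]^\top\Delta .$$
The triangle inequality gives both $\|\theta^n\|_1\ge\|\theta^*\|_1-a+(t-a)$ and $\|\theta^n\|_1\ge t-\|\theta^*\|_1$. Together with (G1) and the optimality of $\theta^n$, these yield
$$\hat Q-\tfrac12\lambda t\ \le\ U\ \le\ \lambda\left(\|\theta^*\|_1-\|\theta^n\|_1\right)\ \le\ \lambda\left(2\min\{a,R\}-t\right).$$
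Since $\hat Q\ge0$, we read off
$$t\le4\min\{a,R\},\qquad|U|\le2\lambda a,\qquad\hat Q\le\tfrac12\lambda(4a-t).\tag{4}$$

If $a=0$, then $\Delta=0$ and we are done. Otherwise $\kappa>0$, and we set $\rho:=\max\{\lambda,\,a/(5\kappa)\}$. By the first bound in (4), either alternative in (3) gives $\tau t\le\rho$. Assumption 3 applies to $\Delta$ because $t-a\le3a$. Using it, then (G2), then (4), we obtain
$$\frac{a^2}\kappa\ \le\ Q\ \le\ \hat Q+\tau t^2\ \le\ \rho(4a-t)+\rho t\ =\ 4a\rho .$$
Thus $\rho\ge a/(4\kappa)>a/(5\kappa)$, which forces $\rho=\lambda$. Hence $a\le4\kappa\lambda$, and so $|U|\le2\lambda a\le8\kappa\lambda^2$ and $Q\le4\lambda a\le16\kappa\lambda^2$. $\square$

### B.4 MAIN PROOF OF THEOREM 1

By Lemma 1, it suffices to argue on $\mathscr G$.

**Step 1: The best model survives.** For all $m$ and $n$, Lemma 2 and (G3) give
$$\hat\mu_n(m^*,\theta_{m^*}^n)-\hat\mu_n(m,\theta_m^n)\le\hat\mu_n(m^*,\theta_{m^*}^*)-\hat\mu_n(m,\theta_m^*)+16\kappa\lambda_n^2\le2\alpha_n .$$
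Therefore $m^*\in\mathcal M_H$.

**Step 2: The selected model is near-optimal.** Write $m=m^N$, $\lambda=\lambda_N$ and $\eta=\eta_N$. The selection rule and the optimality of $\theta^N_{m^*}$ imply
$$\hat\mu_N(m,\theta_m^N)\le\hat\mu_N(m^*,\theta_{m^*}^*)+\lambda R .$$
By (G3) and the first bound of Lemma 2, it follows that $\mathcal E(m,\theta_m^*)\le2\eta+\lambda R+8\kappa\lambda^2$. Adding the second bound of Lemma 2 gives
$$\mathcal E(m,\theta_m^N)\le2\eta+\lambda R+24\kappa\lambda^2 .\tag{5}$$
Finally, put $b=2(\lambda R+\eta)$. By (2) we have $b\le\epsilon$ and
$$\epsilon-b=\frac{\epsilon^2-b^2}{\epsilon+b}\ge\frac{80\kappa\lambda^2\epsilon}{2\epsilon}=40\kappa\lambda^2 .$$
So the right side of (5) is at most $\epsilon$. Since $\mathcal E\ge0$, the theorem follows. $\square$

## C COUNTEREXAMPLES TO THE PRINTED STATEMENT

In all three examples, $\phi_{\max}=y_{\max}=R=1$ and $\delta=1/2$. A *sign* is a uniform element of $\{-1,1\}$, and $\mathbf e_j$ is a standard basis vector. Each residual below is symmetric and bounded by $\sigma$, so Assumption 2 follows from $\cosh z\le e^{z^2/2}$. The one-dimensional candidates may be padded with zero coordinates if one wants $s_m\ll d_m$.

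### C.1 PROOF OF PROPOSITION 1(a)

Here the penalty in the selection step outweighs a gap in risk.

Take $M=2$, $H=1$ and $\sigma=1$, so that Assumption 4 holds. Fix $d\ge100$, let $N\to\infty$, and put $\lambda=\lambda_N$ and $\epsilon=4\lambda$. Let $\beta\in\mathbb R^d$ have $100$ entries equal to $1/10$ and the rest zero. Take independently a sign $u$, a uniform index $J\in[d]$, and $Z\in\{0,1\}$ with $\mathbb P(Z=0)=5d\lambda$. Set
$$y=u\beta_J,\qquad\phi_1=u\mathbf e_J,\qquad\phi_2=Zy .$$
Then $\theta_1^*=\beta$ and $\theta_2^*=1$ both have Euclidean norm $1$, and their risks are $0$ and $5\lambda$. For large $N$, Assumption 3 holds with $\kappa=100d$. Since $\eta_N\le\lambda/2$, the right side of (2) is at most $320\kappa\lambda^3+9\lambda^2$. Thus (2) holds for large $N$.

Let $\hat p_j$ be the sample frequency of $J=j$. With probability tending to one, every $\hat p_j\ge1/(2d)$. The penalized loss of model 1 at any $\theta$ is then
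$$\sum_j\left[\hat p_j(\theta_j-\beta_j)^2+\lambda|\theta_j|\right]\ge\sum_j\left[\lambda\beta_j-\frac{\lambda^2}{4\hat p_j}\right]\ge10\lambda-\frac{d^2\lambda^2}2 .$$
The variable $\hat\mu_N(2,1)$ has mean $5\lambda$ and variance at most $5\lambda/N=O(\lambda^3)$. By Chebyshev's inequality, the minimum penalized loss of model 2 is at most $7\lambda$ with probability tending to one. Model 2 is then selected, and its inter-model excess risk is at least $5\lambda>\epsilon$. $\square$

### C.2 PROOF OF PROPOSITION 1(b)

Here an irrelevant feature imitates the relevant one at half the penalty.

Take $M=H=1$, $N=10^4$, $d=2^{N+1}+1$, $\sigma=10^{-3}$ and $\epsilon=1/5$. For independent signs $v_1,\dots,v_d$, set
$$y=\tfrac12+\sigma v_1,\qquad\phi_1=(\tfrac12,v_2,\dots,v_d).$$
Then $\theta_1^*=\mathbf e_1$ and $\Sigma_1=\operatorname{diag}(1/4,1,\dots,1)$, so we may take $\kappa=4$ and $C=160$. We have $L=\log(8d)\le N$, which is the stated bound on $n_1$. Also $\lambda_N\le0.008$ and $\eta_N\le0.042$. The right side of (2) is therefore below $0.015<\epsilon^2$.

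With probability $1-(1-2^{-N})^{d-1}\ge1-e^{-2}>1/2$, some $v_j$ with $j\ge2$ equals $1$ on the whole sample. Suppose a vector $\theta$ has first coordinate $c\ne0$. Replacing it by $\theta-c\mathbf e_1+(c/2)\mathbf e_j$ keeps the fitted values and strictly lowers the $L_1$-norm. Hence every Lasso solution has first coordinate zero, and its excess risk is at least $1/4>\epsilon$. $\square$

### C.3 PROOF OF PROPOSITION 1(c)

Here an imperfect imitation raises the training loss of the best model enough to eliminate it.

Take $M=H=2$, $\sigma=10^{-7}$, a large $n=n_1$, and $d=2\cdot12^n+1$. Then $n\le L\le4n$, so $\lambda:=\lambda_n$ lies in $[8\sigma,16\sigma]$. Put $\gamma=\sqrt{\lambda/2}\le1/4$. Take independently two signs $u,v$, a Bernoulli$(1/2)$ variable $Z$, and Bernoulli$(1/12)$ variables $w_2,\dots,w_d$. Set
$$y=\frac{uZ}2,\qquad\phi_1=u\left(\frac Z2,\ \big(Zw_j+\gamma(1-Z)\big)_{j=2}^d\right),\qquad\phi_2=y+\frac{\sigma v}2 .$$

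Model 1 has optimal parameter $\mathbf e_1$ and risk zero. For $\theta=(\theta_1,\dots,\theta_d)$, write $T=\sum_{j\ge2}\theta_j$. On the compatibility cone $|T|\le3|\theta_1|$, so conditioning on $Z=1$ and applying Jensen's inequality gives
$$\theta^\top\Sigma_1\theta\ge\tfrac12(\theta_1/2+T/12)^2\ge\theta_1^2/32 .$$
Model 2 has $\Sigma_2\ge1/8$, optimal parameter $1/(1+2\sigma^2)$, residual $(2\sigma^2y-\sigma v/2)/(1+2\sigma^2)$, and risk $r=\sigma^2/(4+8\sigma^2)$. Assumptions 1–3 thus hold with $\kappa=32$.

Consider the event that, among the first $n$ observations, some $w_k$ is always $1$ and each value of $Z$ occurs at least $n/3$ times. Its probability is at least $1-e^{-2}-o(1)$, which exceeds $1/2$ for large $n$. We work on this event.

Let $\theta$ be the Lasso fit of model 1. Comparison with $\mathbf e_k/2$ gives $\lambda\|\theta\|_1\le\gamma^2/4+\lambda/2$, so $\|\theta\|_1\le5/8$. There are two cases.

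- If $T>1/4$, every observation with $Z=0$ has absolute error at least $\gamma/4$.
- If $T\le1/4$, every observation with $Z=1$ has $u\phi_1^\top\theta\le(\|\theta\|_1+T)/2\le7/16$, and so has absolute error at least $1/16\ge\gamma/4$.

In both cases the training loss of model 1 is at least $\gamma^2/48=\lambda/96$.

For model 2, we have $q:=\mathbb E_n\phi_2^2\ge1/48$. Its one-dimensional Lasso fit is within $\lambda/(2q)$ of the least squares fit. Its training loss is therefore at most
$$\hat\mu_n(2,1)+\frac{\lambda^2}{4q}\le\frac{\sigma^2}4+12\lambda^2\le13\lambda^2 .$$

Since $2\alpha_n=2\eta_n+512\lambda^2$, model 1 is eliminated whenever $\lambda/96-525\lambda^2>2\eta_n$. The left side is at least $\sigma/25$, while $\eta_n\to0$. Fix $n$ large enough and take $\epsilon=r/2$. For every $N>n$, the output then has inter-model excess risk at least $r>\epsilon$ with probability greater than $1/2$. $\square$
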